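# Capacity Control of ReLU Neural Networks by a Depth-independent Number of Linear Path Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The basis-path norm of Zheng et al. controls a ReLU network of width $H$ and depth $L$ through $\Theta(H^2L)$ path values. Of these, $H$ are *negative*: they are kept away from zero as well as bounded. We determine how far this count can be reduced when a path value may be replaced by a linear combination of path values, which we call a *statistic*. We require the path norm to be bounded on every ball of the resulting norm.

We consider bias-free fully connected networks with $L\ge3$, input dimension between $2$ and $H$, and output dimension at most $H$. With at most $m<H$ negative statistics, the least possible number of statistics is $\Theta(H^2\sqrt L+(H-m)HL)$. At $m=H$ it drops to $\Theta(H^2)$, whatever the depth. With $O(H^{59/30})$ negative statistics it is $(1+o(1))H^2$ as $H\to\infty$, uniformly in $L$. Below these counts, some set of networks with identical statistics has infinite Rademacher complexity.

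## 1 Introduction

The function computed by a ReLU network does not change when the weights entering a hidden neuron are multiplied by $c>0$ and the weights leaving it are divided by $c$. It is therefore natural to measure capacity by path values, the products of weights along input–output paths. The path norm (Neyshabur, Tomioka, and Srebro 2015) uses all paths, and there are exponentially many.

Zheng et al. (2019) used the dependency among paths to keep only $\Theta(H^2L)$ *basis paths*. Every other path value is a ratio of products of these. The $H$ basis paths that occur in denominators are called negative, and the basis-path norm bounds them from both sides. The number of basis paths equals the dimension of weight space modulo rescaling, so one might expect that no shorter list can work.

However, a list need not determine a network in order to bound it. Consider a toy network made of $n$ links in series, where link $t$ offers two routes with values $a_t$ and $b_t$. It has $n+1$ basis paths, namely $Q=\prod_t a_t$ and $p_t=Qb_t/a_t$. Let $p_{tt'}$ be the path that takes the second route in links $t$ and $t'$ only. Then
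$$\sum_t p_t^2=\Big(\sum_t p_t\Big)^2-2Q\sum_{t<t'}p_{tt'} .$$
A two-sided bound on $|Q|$ and upper bounds on two sums of paths thus bound every path, for any $n$.

In a fully connected network many edges never share a path, and this obstructs such identities. We show that negative statistics remove the obstruction, and we determine how many are needed. For bias-free networks with $L\ge 3$, input dimension between $2$ and $H$, and output dimension at most $H$, Theorem 1 gives the whole trade-off up to absolute constants. Its threshold lies exactly at the number of negative basis paths. With $H$ negative statistics, $4H^2$ statistics suffice at every depth. With $H-1$, the optimum is of order $H^2\sqrt L+HL$. With more negative statistics, the leading constant can be lowered from $4$ to its optimal value $1$.

We then show that a short list can also give a good numerical bound. When all layers have width $H$, Theorem 2 uses at most $7H^2$ statistics to recover, near the identity network, the path-norm estimate that Zheng et al. obtain at radius $O(1/\sqrt{HL})$. Theorem 3 gives coarser counts for arbitrary acyclic architectures without weight sharing.

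### 1.1 Related Work

Generalization bounds in terms of path norms were proved by Neyshabur, Tomioka, and Srebro (2015) and sharpened by Barron and Klusowski (2019) and Gonon et al. (2024). Path sampling (Theisen et al. 2019) also retains few paths, but chooses them from the weights. Our statistics are fixed in advance. Basis paths are due to Meng et al. (2018), and Verbockhaven (2026) studies the rank of the Jacobian of the path map on acyclic networks. To our knowledge, the basis paths were the shortest list of linear path statistics known to control capacity.

Linear measurements of algebraic sets are studied in compressed sensing (Breiding et al. 2021; Xu 2025). There the counts are governed by dimension, although real measurements sometimes beat the generic count (Xu 2015). Our Lemma 3 is a standard argument from that area.

We borrow two further ideas. Basu and Perrucci (2022, Example 2.2) use Newton's identities to cut out a finite set with three multi-affine equations, and the identity above is of the same kind. Our Lemma 5 adapts the coding construction of Alon, Moitra, and Sudakov (2012, Section 2.2).

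## 2 Preliminaries

A network has layers $V_0=[d]$, $V_1=\dots=V_{L-1}=[H]$ and $V_L=[K]$, with ReLU hidden neurons and no biases. Except in Theorem 3, we assume
$$L\ge3,\qquad 2\le d\le H,\qquad 1\le K\le H .$$
The edges from $V_{l-1}$ to $V_l$ form *stage* $l$ and have weights $w_l(i,j)$. We write $o_v(x)$ for the output of neuron $v$.

A *path* runs from an input to an output, and the same letter denotes the path and its value. The path norm is $\Omega(w)=(\sum_p p^2)^{1/2}$. The number of basis paths is the rank of the path–edge incidence matrix. It equals the number of edges minus the number of hidden neurons (Meng et al. 2018):
$$r=(L-2)H(H-1)+H(d+K-1).$$

Bounded path values imply generalization. For a scalar output, inputs in $[-1,1]^d$ and a $1$-Lipschitz loss, any estimator satisfying $\sum_p|p|\le\rho$ has expected generalization error $O(\rho\sqrt{(L+\log d)/n})$ on $n$ i.i.d. samples (Gonon et al. 2024, Theorem 3.1).

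Let $Q$ be the path through neuron $1$ of every layer. Let $\langle i_a,\dots,i_c\rangle_a$ be the path through $i_a\in V_a,\dots,i_c\in V_c$ and through neuron $1$ elsewhere. We abbreviate
$$b_l(i,j)=\langle i,j\rangle_{l-1}\quad(1\le l\le L),\qquad y_l(j)=\langle j\rangle_l\quad(1\le l<L).$$
If two paths share a neuron, exchanging their tails there preserves the product of their values. Repeating this exchange gives
$$\langle i_a,\dots,i_c\rangle_a\prod_{l=a+1}^{c-1}y_l(i_l)=\prod_{l=a+1}^{c}b_l(i_{l-1},i_l).\tag{1}$$

## 3 Sketched Path Norm

In this section we define the norms under study, state the main theorem and give the constructions. Lower bounds follow in Section 4.

### 3.1 The Definition of Sketched Path Norm

**Definition 1.** A *statistic* is a fixed real linear combination of path values. A *sketch* of size $k$ is a list of statistics $\ell_1,\dots,\ell_k$. The first $m$ are called *negative* and must not be identically zero. The others are called *positive*. The sketched path norm is
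$$\phi(w)=\max\big\{|\log|\ell_1||,\dots,|\log|\ell_m||,\ |\ell_{m+1}|,\dots,|\ell_k|\big\}.$$
The sketch *controls capacity* if $\Omega$ is bounded on the ball $\{\phi\le\gamma\}$ for every finite $\gamma$. We write $k^*(m)$ for the least size of such a sketch with at most $m$ negative statistics.

The basis-path norm is an example with $k=r$ and $m=H$. Its statistics are single paths. Its negative ones are the *skeleton paths*, the $i$-th of which visits neuron $i$ in every hidden layer.

We say that a sketch *fails* if there is a set of networks on which all statistics are constant, the negative ones are nonzero, and some output is unbounded above at every input in a nonempty open cone. The path norm is unbounded on this set. For inputs uniform on the sphere, that output also has infinite Rademacher complexity at every sample size. So no other formula in the same statistics can give a finite bound on that complexity.

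**Theorem 1.** *Under the assumptions of Section 2, the following hold with absolute constants.*

(a) *If $0\le m<H$, then $k^*(m)=\Theta\big(H^2\sqrt L+(H-m)HL\big)$.*

(b) *If $m\ge H$, then $H^2\le k^*(m)\le4H^2$.*

(c) *There is a constant $C$ such that $H^2\le k^*(m)\le H^2+CH^{59/30}$ whenever $m\ge CH^{59/30}$.*

*In each case, every sketch with at most $m$ negative statistics and size below the lower bound fails.*

Two consequences are worth noting. (1) At $m=0$ the answer is $\Theta(H^2L)$. Hence linear combinations alone improve on basis paths by at most a constant factor. (2) Passing from $H-1$ to $H$ negative statistics saves a factor of order $\sqrt L+L/H$.

### 3.2 Construction of Short Sketches

Fix a ball of the sketch under construction. Below, *bounded* means bounded on this ball, by a constant that may depend on the radius and on the sketch. *Pinned* means bounded and bounded away from zero. Negative statistics are pinned by definition.

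A statistic has *window* $I$, an interval of stages, if all its paths agree with $Q$ outside $I$. Suppose that paths $p,p'$ have disjoint windows. They meet at a neuron of $Q$ between the windows, and exchanging tails shows that $pp'/Q$ is a path. By linearity and induction,
$$Q\prod_j(s_j/Q)\ \text{ is a statistic if the statistics } s_j \text{ have pairwise disjoint windows.}\tag{2}$$
It is a single path if each $s_j$ is. The *load* of a family of statistics is the largest number of its members whose windows contain a common stage.

**Lemma 1.** *Suppose that $Q$ belongs to the sketch. Given a family of load $D$, one can add $D+1$ positive statistics so that every member of the family is bounded.*

*Proof.* Color the windows greedily in order of their left endpoints. This uses at most $D$ colors, and windows of one color are disjoint. Let $t_c$ be the sum of the members of color $c$. Let $t_0$ be the sum of $ss'/Q$ over unordered pairs of distinct members of equal color, which is a statistic by (2). Then $\sum_s s^2=\sum_{c=1}^D t_c^2-2Qt_0$. □

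Suppose next that the negative statistics are single paths, and let $F$ be their union. Call a neuron *covered* if it is an input, an output or a neuron of $F$. An *ear* is a nonempty subpath with covered endpoints and no covered interior neuron. A *completion* of an ear is a path obtained from it by adding edges of $F$.

**Lemma 2.** *If every path in $F$ is bounded and every ear has a bounded completion, then all paths are bounded.*

*Proof.* Let $P_1,\dots,P_m$ be the negative paths, and let $p$ be a path in $F$. Remove the edges of $p$ from the multiset of edges of the $P_i$. What remains has equal in-degree and out-degree at each hidden neuron, so it splits into $m-1$ paths in $F$. These are bounded and $\prod_iP_i$ is pinned. Hence $p$ is pinned.

For each covered hidden neuron, choose a prefix in $F$ that ends there, and rescale so that each chosen prefix has absolute value $1$. Up to sign, each weight in $F$ is now a path in $F$ or a ratio of two such paths, so it is pinned. Every ear is therefore bounded. Finally, every path is a concatenation of ears. □

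**Lemma 3.** *For any subnetwork with $N$ edges, there are $N$ positive statistics that bound all its paths.*

The proof is in the supplementary material.

**Proof of the upper bounds in Theorem 1(a) and (b).** We may take $d=K=H$. All our negative statistics are paths from input $1$ to output $1$, so smaller $d$ and $K$ follow by setting weights to zero.

*Step 1 ($m\ge H$).* For $i\in[H]$, let $P_i$ visit neuron $i$ in the even hidden layers and neuron $1$ elsewhere. These are the negative statistics, and $P_1=Q$. For each odd hidden layer $l$ and each $v\in V_l$, consider the $2H-1$ statistics
$$\sum_{u+u'=j}\langle u,v,u'\rangle_{l-1},\qquad 2\le j\le2H,\tag{3}$$
with window $[l-1,l+2]$. If $L$ is odd, also consider the $H^2$ paths $b_L(i,j)$, with window $[L-1,L]$.

Each stage lies in the windows of at most two odd layers. When $L$ is odd, stages $L-1$ and $L$ lie in the window of only one. The load is therefore at most $2H(2H-1)$. Lemma 1 bounds the whole family with a sketch of size at most
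$$H+2H(2H-1)+1\le4H^2 .$$

Split $\langle u,v,u'\rangle_{l-1}=\alpha_u\beta_{u'}$ at $v$. The sums (3) are the coefficients of the product of two polynomials with coefficient vectors $\alpha$ and $\beta$. A product of nonzero polynomials is nonzero, so compactness gives $\|\alpha*\beta\|\ge c_H\|\alpha\|\|\beta\|$ for some $c_H>0$. Hence every $\langle u,v,u'\rangle_{l-1}$ is bounded.

These paths, together with the $b_L(i,j)$ when $L$ is odd, include a completion of every ear. They also include $y_l(i)$ for every even hidden layer $l$. Each path in $F$ has the form $Q\prod_l(y_l(i_l)/Q)$, with the product over even hidden layers, so it is bounded. Lemma 2 now gives the upper bound in (b).

*Step 2 ($1\le m<H$).* Let $B=\lceil\sqrt L\rceil$, and call layer $l$ a *gate* if $B\mid l$ or $l=L$. For $i\le m$, the negative path $P_i$ visits neuron $1$ at the gates and neuron $i$ elsewhere. Consecutive gates enclose a *block* of at most $B$ stages.

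Each edge between covered neurons has a completion whose window is its block. These completions have load at most $BH^2$, so Lemma 1 bounds them with $BH^2+1$ statistics. They include each path that follows some $P_i$ in one block and $Q$ elsewhere. Every path in $F$ is a product of the form (2) of such paths, and so is bounded.

There are at most $(H-m)L+H\sqrt L$ uncovered neurons. Form the subnetwork consisting of $F$ and all edges that touch an uncovered neuron. It contains a completion of every remaining ear, and its number of edges is at most
$$mL+2H\big((H-m)L+H\sqrt L\big).$$
Apply Lemma 3 to this subnetwork, and then Lemma 2. Since $mL\le(H-m)HL$, the total size is $O(H^2\sqrt L+(H-m)HL)$.

*Step 3 ($m=0$).* Apply Lemma 3 to the whole network. □

The upper bound in (c) needs a further idea and is proved in the supplementary material.

### 3.3 Generalization Error Bound by Sketched Path Norm

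Theorem 1 concerns the length of the list. The bounds on $\Omega$ in its proof may depend on the depth. We now give a short sketch with an explicit bound that does not.

The generalization bound of Zheng et al. uses their norm only through an estimate $\Omega^2\le\Phi$. They observe that $\Phi=O(H+d/L)$ at radius $O(1/\sqrt{HL})$. The next theorem matches that order. Its price is that the off-diagonal weights at neuron $1$ stay near a small nonzero value.

**Theorem 2.** *Let $d=K=H$ and $0<\epsilon\le1/(4HL)$. In every stage, let $w^0_l(i,i)=1$, let $w_l^0(1,j)=w_l^0(j,1)=\epsilon$ for $j\ne1$, and let the other weights of $w^0$ be zero. There is a sketch of size at most $7H^2$, with $2H-1$ negative statistics, that controls capacity and has the following properties.*

(i) *Its unit ball contains every network that agrees with $w^0$ on the support of $w^0$ and whose other weights are at most $1/(56\sqrt{HL})$ in absolute value.*

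(ii) *Every network in its unit ball has $\Omega^2\le13H$.*

**Proof of Theorem 2.**

*Step 1 (the sketch).* Put $\kappa_l(j)=\epsilon$ if $0<l<L$ and $j\ne1$, and $\kappa_l(j)=1$ otherwise. Put $\eta_l(j)=y_l(j)/\kappa_l(j)^2$ for $l<L$, and $\eta_L(j)=Q$. The negative statistics are $Q$ and the products $Q\prod_l(\eta_l(j)/Q)$, where $j\ne1$ and $l$ runs over the hidden layers of one parity.

Let $\theta_{ij}=\epsilon/28$ on the support of $w^0$, and $\theta_{ij}=1/(56\sqrt H)$ elsewhere. The statistic
$$s_l(i,j)=\frac1{\theta_{ij}}\left(\frac{b_l(i,j)}{\kappa_{l-1}(i)\kappa_l(j)}-w^0_l(i,j)\,\eta_l(j)\right)$$
has window $[l-1,l+1]$. For each $(i,j)$ and each residue $a$ modulo $3$, set
$$t=Q\prod_{l\equiv a}\big(1+\sqrt{-1}\,s_l(i,j)/Q\big).$$
By (2), $\frac12\operatorname{Re}t$ and $\frac12\operatorname{Im}t$ are statistics, and we take them as the positive ones. The size is $6H^2+2H-1\le7H^2$.

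*Step 2 (normalizing the weights).* Let $\phi(w)\le\gamma$. The negative statistics are nonzero, so $w_l(1,j)\ne0$ for $l<L$. Rescale the hidden neurons by nonzero real factors to make these weights equal to $\kappa_l(j)$. Negative factors are allowed here because they also preserve path values. Then divide the last stage by $Q$. The resulting network $w'$ has the path values of $w$ divided by $Q$.

Write $\tau_l(j)=\eta_l(j)/Q$. Then $\tau_l(1)=\tau_L(j)=1$, and $\tau_l(j)=w'_{l+1}(j,1)/\epsilon$ in all other cases. Substitution gives
$$s_l(i,j)/Q=\tau_l(j)\,\big(w'_l(i,j)-w^0_l(i,j)\big)/\theta_{ij}.\tag{4}$$
For a network as in (i), all negative statistics equal $1$ and $|s_l(i,j)|\le L^{-1/2}$. Hence $|t|^2\le e$, which proves (i).

*Step 3 (all radii).* On the ball of radius $\gamma$ we have $\prod_{l\equiv a}(1+s_l^2/Q^2)=|t|^2/Q^2\le8\gamma^2e^{2\gamma}$. Summing over the three residues and using (4),
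$$\sum_l\tau_l(j)^2\big(w'_l(i,j)-w^0_l(i,j)\big)^2\le24\gamma^2e^{2\gamma}\theta_{ij}^2.\tag{5}$$
The case $j=1$ bounds every $\tau_l(i)$. The negative statistics then pin them, and (5) bounds all of $w'$. So the sketch controls capacity.

*Step 4 (the unit ball).* For $\gamma=1$, the right side of (5) is at most $(14\theta_{ij})^2$. The case $j=1$ gives $\tau_l(i)\ge1/2$ for all $l$ and $i$. Hence $\sum_l(w'_l(i,j)-w_l^0(i,j))^2\le(28\theta_{ij})^2$. It follows that
$$|w'_l(i,i)|\le1+\epsilon,\qquad \sum_lw'_l(i,j)^2\le\frac1{4H}\quad(i\ne j).$$
A path with $n$ off-diagonal edges is specified by its input, by one of at most $H^n$ sequences of new indices, and by the stages at which the index changes. Summing over these choices,
$$\Omega(w)^2\le e^2(1+\epsilon)^{2L}H\sum_{n\ge0}H^n(4H)^{-n}\le\tfrac43e^{9/4}H\le13H.\qquad\square$$

### 3.4 Other Architectures

Definition 1 makes sense on any acyclic network. The relevant quantity there is a width of the graph.

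**Theorem 3.** *Consider an acyclic network without weight sharing in which every edge lies on a path. Let $W$ be the largest number of edges no two of which lie on a common path. If the number of negative statistics is unrestricted, the least size of a sketch that controls capacity lies between $W$ and $W^2$.*

The proof is in the supplementary material. For fully connected layers of width at most $H$ with skip connections of bounded length, $W=O(H^2)$ at every depth.

## 4 Lower Bounds for Capacity Control

Fix a sketch of size $k$. From each negative statistic choose one path with nonzero coefficient, and let $F$ be the union of the chosen paths. We look for cuts that $F$ crosses in one direction only.

**Lemma 4.** *Let $2\le a\le c\le L-1$. Choose nonempty sets $T_l\subseteq V_l$ for $a\le l\le c$. Put $T_l=\emptyset$ for $l<a$, put $T_l=V_l$ for $l>c$, and let $S_l=V_l\setminus T_l$. Suppose that no edge of $F$ goes from any $T_l$ to $S_{l+1}$, and that $|S_l|\ge h$ for $1\le l<c$, where $h$ is a positive integer. Then the sketch fails unless*
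$$k\ge h\sum_{l=a}^c|T_l| .$$

*Proof.* Fix sets $S'_l\subseteq S_l$ of size $h$ for $1\le l<c$. Give weight zero to all edges from $T_l$ to $S_{l+1}$, and generic positive weights to the other edges. Each negative statistic remains a nonzero polynomial in the free weights, because its chosen path survives. Hence it is nonzero at this network $w$.

We claim that for each $l<c$ the functions $o_u$, $u\in S_l'$, are linearly independent. The neurons of the first hidden layer are independent, because $d\ge2$ and their kinks lie on distinct hyperplanes. Later layers act linearly on them, since all weights are nonnegative. The minor of $w_2\cdots w_l$ on $S'_1\times S'_l$ is a nonzero polynomial in the free weights, as one sees by matching consecutive sets $S'$. Genericity gives the claim.

Let $E^*=\bigcup_{l=a}^cS'_{l-1}\times T_l$. A path that avoids the zero weights uses at most one edge of $E^*$. So all statistics are affine functions of the weights on $E^*$. If $k<|E^*|$, there is a nonzero $\xi$ supported on $E^*$ such that all statistics are constant along the line $w+t\xi$.

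Let $l$ be the last stage on which $\xi$ is nonzero, and choose $v\in T_l$ with $\xi_l(\cdot,v)\ne0$. By the claim, $z(x)=\sum_u\xi_l(u,v)o_u(x)$ is nonzero on a nonempty open cone. The outputs of neurons in the sets $S$ do not depend on $t$, and all hidden outputs are nonnegative. Hence $o_v(x)\ge tz(x)$ along the line. The later weights are unchanged and nonnegative, and $v$ reaches the first output along positive weights through the sets $T$. That output is therefore unbounded above wherever $z(x)\ne0$. □

**Proof of the lower bounds in Theorem 1.** Suppose that the sketch does not fail.

*Step 1 (any $m$).* Take $a=c=2$, $T_2=V_2$ and $h=H$ in Lemma 4. This gives $k\ge H^2$.

*Step 2 (many neurons are missed).* Now let $m<H$. Let $u_l\ge H-m\ge1$ be the number of neurons of hidden layer $l$ outside $F$. Put
$$q=\lceil H/4\rceil,\qquad \bar u_l=\min(u_l,q),\qquad U=\sum_{l=2}^{L-1}\bar u_l .$$
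For $2\le l\le L-1$, let $T_l$ consist of $\bar u_l$ neurons outside $F$. These sets are nonempty precisely because we assumed $m<H$. Apply Lemma 4 with $h=H-q\ge H/2$. Since $\bar u_l\ge(H-m)/4$,
$$k\ge HU/2\ge(H-m)H(L-2)/8.\tag{6}$$

*Step 3 (paths that miss few neurons mix slowly).* Divide the layers $2,\dots,L-1$ into consecutive intervals, closing an interval as soon as its sum of $\bar u_l$ reaches $q$. By (6) and Step 1, the number of intervals is at most $U/q+1\le9k/H^2$. So some interval $[a,c]$ has at least $(L-2)H^2/(9k)$ layers. On it $\sum_{a\le l<c}\bar u_l<q$, and hence $\sum_{a\le l<c}u_l\le q-1$.

Let $T_a$ be any $q$ neurons. For $a\le l<c$, let $T_{l+1}$ be the set of successors of $T_l$ in $F$, enlarged to size $q$ if necessary. At least $H-u_l-|T_l|$ neurons of $F$ lie in $V_l\setminus T_l$, and they lie on different chosen paths. Since $m<H$, at most $|T_l|+u_l$ chosen paths meet $T_l$. Thus $|T_{l+1}|\le|T_l|+u_l$, and $q\le|T_l|\le2q-1$ throughout the interval.

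Lemma 4 with $h=H-2q+1\ge H/4$ now gives
$$k\ge\frac{H^2}{16}\cdot\frac{(L-2)H^2}{9k},\qquad\text{that is,}\qquad k\ge\frac{H^2\sqrt{L-2}}{12}.$$
Together with (6) and $L-2\ge L/3$, this proves the lower bound in (a). □

Our constructions depart from the basis-path norm in two ways: they use sums of paths, and their negative paths intersect in the hidden layers. The next result shows that keeping either single paths or the skeleton forces a size of order $H^2L$.

**Proposition 1.** *A sketch consisting of single paths fails if $k<r$. A sketch whose negative statistics are exactly the $H$ skeleton paths fails if $k<\lfloor H^2/4\rfloor(L-2)$.*

*Proof.* In the first case, some vector $\xi$ on the edges has sum zero on every listed path and positive sum on another path. Under the weights $e^{t\xi}$ all statistics equal $1$, while an output tends to infinity at every positive input. In the second case, apply Lemma 4 with $T_l=\{1,\dots,\lceil H/2\rceil\}$ for $2\le l\le L-1$ and $h=\lfloor H/2\rfloor$. □

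## 5 Conclusion

For the networks of Section 2, the basis paths are a shortest list of single paths that controls capacity. With linear statistics, the list can be shortened by a factor of order $L$ and no more. A length independent of depth is possible exactly when at least $H$ negative statistics are allowed.

These results count linear statistics and require control at every radius. They make no claim about running time or test accuracy, and we have not run experiments. We leave open the leading constant at $m=H$, and whether $O(W)$ statistics suffice on every acyclic network.

## Supplementary Material

### A Proof of Lemma 3

Let the subnetwork have $M$ paths, and let $X\subseteq\mathbb R^M$ be the closure of its set of path vectors. This set is semialgebraic of dimension at most $N$. It is a cone, because scaling the first stage scales every path. Its unit vectors therefore form a compact set of dimension at most $N-1$.

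The $N\times M$ matrices that annihilate a given unit vector have codimension $N$. So those that annihilate some unit vector of $X$ form a semialgebraic set of dimension less than $NM$. Choose a matrix $A$ outside this set. By compactness, there is $c>0$ with $\|Ax\|\ge c\|x\|$ on $X$. The rows of $A$ are the required statistics. □

### B Proof of the Upper Bound in Theorem 1(c)

Applying Lemma 1 to all the $b_l(i,j)$ would cost about $3H^2$ statistics, because each window has three stages. To remove the factor $3$ we must handle products of overlapping paths. The following partition serves this purpose.

**Lemma 5** (after Alon, Moitra, and Sudakov). *There is a partition $[H]^2=R\sqcup M_1\sqcup\dots\sqcup M_g$ such that:*

- *$|R|+g=O(H^{59/30})$;*
- *$R$ contains every pair with a coordinate equal to $1$;*
- *$(i,j')\in R$ whenever $(i,j)$ and $(i',j')$ are distinct members of one class $M_s$.*

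*Proof.* Let $n=\lceil\log_{32}H\rceil$, and identify $[H]$ with a subset of the words $[32]^n$. Let $R_0$ be the set of pairs of words that agree in more than $n/4$ positions. Then $|R_0|\le2^n32^{2n-n/4}=32^{2n}2^{-n/4}$.

Let $\mathcal C\subseteq\mathbb F_2^n$ be a maximal linear code whose nonzero words have weight greater than $n/4$. By maximality, the Hamming balls of radius $n/4$ about its words cover $\mathbb F_2^n$. The binary entropy of $1/4$ is less than $5/6$, so $|\mathcal C|\ge2^{n/6}$.

A codeword acts on a pair of words by exchanging their letters on its support. This preserves the set of positions where they agree, and the action is free outside $R_0$. The number of orbits outside $R_0$ is therefore at most $32^{2n}2^{-n/6}=O(H^{59/30})$. If a nonzero codeword sends $(i,j)$ to $(i',j')$, then $i$ and $j'$ agree on its support, so $(i,j')\in R_0$. Restrict $R_0$ and the orbits to $[H]^2$, and move all pairs containing $1$ into $R$. □

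We now build the sketch, again with $d=K=H$. Along the way we collect an auxiliary family of load $O(|R|+g+H)$. At the end we apply Lemma 1 to this family, so all its members are bounded.

*Step 1 (pinning the denominators).* For each $(i,j)\in R$ and each residue $a$ modulo $3$, take as a negative statistic the path
$$Q\prod_{2\le l\le L-1,\ l\equiv a}\big(b_l(i,j)/Q\big).$$
There are at most $3|R|$ of these. They run from input $1$ to output $1$, and they include $Q$.

Put all $b_l(i,j)$ with $(i,j)\in R$ into the auxiliary family, adding at most $3|R|$ to its load. If a product of bounded factors is pinned, then so is each factor. Hence $b_l(i,j)$ is pinned for $(i,j)\in R$ and $2\le l\le L-1$. In particular every $y_l(j)$ is pinned, since $y_1(j)=b_2(j,1)$ and $y_l(j)=b_l(1,j)$. By (1), it remains to bound all the $b_l(i,j)$.

*Step 2 (the main statistics).* For $c=(i,j)\in[H]^2$, put $z_{c,l}=b_l(i,j)$ for odd $l$ and $z_{c,l}=b_l(j,i)$ for even $l$. Take the $H^2+1$ positive statistics
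$$t_c=\sum_lz_{c,l},\qquad t_0=\sum_c\sum_{l'\ge l+3}z_{c,l}z_{c,l'}/Q ,$$
where $t_0$ is a statistic by (2). Expanding the squares gives
$$\sum_{l,i,j}b_l(i,j)^2=\sum_ct_c^2-2Qt_0-2\sum_{l=1}^{L-1}\sum_cz_{c,l}z_{c,l+1}-2\sum_{l=2}^{L-1}\sum_cz_{c,l-1}z_{c,l+1}.\tag{7}$$
We bound the last two terms in turn.

*Step 3 (adjacent stages).* By (1),
$$\sum_cz_{c,l}z_{c,l+1}=\sum_jy_l(j)\sum_i\langle i,j,i\rangle_{l-1}.$$
For each $l$, put the $H$ inner sums into the auxiliary family. Their windows have at most four stages, so the load grows by at most $4H$. The displayed quantity is then bounded.

*Step 4 (stages two apart).* Fix $2\le l\le L-1$, and write $X_{ij}=b_{l-1}(j,i)$ and $Z_{ij}=b_{l+1}(j,i)$. The quantity to bound is
$$\sum_{i,j}X_{ij}Z_{ij}=\sum_{s=1}^g\Big(\sum_{M_s}X_{ij}\Big)\Big(\sum_{M_s}Z_{ij}\Big)+\sum_{(i,j)\in R}X_{ij}Z_{ij}-\sum_{s=1}^g\ \sum_{\substack{(i,j),(i',j')\in M_s\\(i,j)\ne(i',j')}}X_{ij}Z_{i'j'}.$$
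Put the $2g$ sums in parentheses into the auxiliary family. Over all $l$, this adds at most $6g$ to the load.

By Lemma 5, each remaining term has the form $X_{ij}Z_{i'j'}$ with $(i,j')\in R$. For such a term, (1) gives
$$X_{ij}Z_{i'j'}=\frac{y_{l-1}(i)\,y_l(j')}{b_l(i,j')}\ \langle j,i,j',i'\rangle_{l-2}.$$
The fraction is bounded by Step 1, and it depends only on $l$ and $(i,j')$. Group the terms by $(i,j')$. Each of the at most $|R|$ groups is a bounded factor times one statistic with window $[l-2,l+2]$. Put these statistics into the auxiliary family, adding at most $5|R|$ to the load.

*Step 5 (counting).* The right side of (7) is now bounded, so the sketch controls capacity. Its size is at most
$$3|R|+(H^2+1)+(8|R|+4H+6g+1)=H^2+O(H^{59/30}),$$
and it has $O(H^{59/30})$ negative statistics. □

### C Proof of Theorem 3

For the lower bound, take generic weights, so that all weights and all negative statistics are nonzero. Choose $W$ edges no two of which lie on a common path. Every statistic is affine in their weights. If $k<W$, there is a line in these weights along which all statistics are constant. A path through an edge that moves along this line is unbounded.

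For the upper bound, order the edges by precedence along paths. By Dilworth's theorem, some $W$ paths cover all edges. Take these as the negative statistics. For each pair $P,P'$ of them, cut both at their common hidden neurons, and let $a_t$ and $b_t$ be the values of corresponding segments. Every monomial of $\prod_t(a_t+\sqrt{-1}\,b_t)$ is a path. Take the real and imaginary parts of this product as positive statistics. The size is $W+2\binom W2=W^2$.

The squared modulus of the product equals
$$P^2\prod_t(1+b_t^2/a_t^2)=P'^2\prod_t(1+a_t^2/b_t^2),$$
so each ratio $a_t/b_t$ is pinned. Hence the prefixes of $P$ and $P'$ ending at a common neuron have pinned ratio. Rescale each hidden neuron so that one prefix of a negative path ending there has absolute value $1$. Then all prefixes of negative paths are pinned, including the empty and the complete ones. Every weight is a ratio of two such prefixes, so all paths are bounded. □
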